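# On Sharpness of the Error Bound for Deep ReLU Networks without Coupling of Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Yang, and Zhang bounded the error of ReLU networks of width $N$ and depth $L$ by a modulus of continuity at $(N^2L^2\log N)^{-1/d}$. Whether this is best possible is open when $N$ tends to infinity more slowly than every power of $L$, because the known VC dimension estimates then differ by an unbounded factor. In this range, sharpness has only been shown for weights that are polynomial in $N$. Here it is proved for all $N$ and $L$ and for weights up to $\exp(N^\kappa)$, where $\kappa$ is arbitrary. More generally, the weights may have any size as long as $LN^\kappa$ significant digits suffice to evaluate the network. One counterexample serves all widths and depths. The proof rests on a new estimate: with $W$ weights, $L$ layers and $P$ significant digits, the VC dimension is $O(WL\log(2(W+P)/L))$. For $P\le L(W/L)^\kappa$ this is the order of the lower bound of Bartlett, Harvey, Liaw, and Mehrabian. The case of unlimited precision remains open.

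**Keywords** Neural Networks · Sharpness of Error Bounds · VC Dimension · Rates of Convergence · Counterexamples

**Mathematics Subject Classification** 41A25 · 41A46 · 68T07

## 1 Introduction

Deep networks reach their best approximation rates by storing many bits in each weight and reading them out layer by layer. To show that such a rate is sharp, one has to bound the amount of information that can be read out. This paper gives such a bound for networks that are much deeper than they are wide.

Let $\sigma(x):=\max\{0,x\}$ and $\log:=\log_2$. A fully connected network with $L\ge1$ hidden layers computes

$$\mathbf y_0:=\mathbf x,\qquad \mathbf y_k:=\sigma(\mathbf W_k\mathbf y_{k-1}+\mathbf b_k)\quad(1\le k\le L),\qquad \Phi(\mathbf x):=\mathbf W_{L+1}\mathbf y_L+b_{L+1}.\tag{1}$$

Let $V_{N,L}$ be the set of these networks with $d$ inputs, at most $L$ hidden layers and at most $N\ge2$ neurons per hidden layer. The $r$th modulus of smoothness of $f\in C([0,1]^d)$ in the sup-norm is denoted by $\omega_r(f,\delta)$. Shen, Yang, and Zhang [11] proved that, for $N$ and $L$ above constants depending on $d$,

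$$\inf_{\Phi\in V_{N,L}}\|f-\Phi\|_\infty\le C_d\,\omega_1\bigl(f,(N^2L^2\log N)^{-1/d}\bigr).\tag{2}$$

Lower bounds come from the VC dimension. By Bartlett, Harvey, Liaw, and Mehrabian [2], its largest value for ReLU networks with $W$ parameters and $L$ layers lies between

$$c\,WL\log(W/L)\qquad\text{and}\qquad C\,WL\log W.\tag{3}$$

Together with a second estimate from [2], which follows the method of [6], one gets $\text{VC-dim}(V_{N,L})\le C_dN^2L^2\min\{N,\log(NL)\}$. This fits (2) if $N$ is bounded or if $N\ge L^\gamma$ for a fixed $\gamma>0$. The range in between is left open in [2] and [11], and the same minimum appears in the lower bounds of [12,14]. It is also the reason why Goebbels [5] couples $N$ and $L$ when he constructs a single function for which the order in (2) cannot be improved to little-o.

For parameters bounded by $B$, covering numbers offer another route. Their logarithm has the order $N^2L^2\log(NB)$, see Ou and Bölcskei [10]. Nagler [9] proved that parameters bounded by one give the rate $(N^2L^2\log N)^{-\alpha/d}$ on Hölder classes of every order $\alpha>0$, and that this is optimal for $B\le N^\kappa$. He leaves open whether larger parameters help if $\log L\gg\log N\gg1$. Even for weights that are polynomial in the size $NL$ of the network, these covering numbers give nothing beyond the VC dimension.

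It is shown below that $\log B$ can be replaced by $\log\log B$. In fact, the relevant quantity is the number of digits that cancel during evaluation, and this number enters only logarithmically.

The factor $\log L$ in the upper bound of (3) has two causes in the layer-by-layer argument of [2,3]. First, there are about $L$ or more sample points per parameter, and this ratio is paid for in every layer. Lemma 1 pays for it only once. It combines Warren's use of connected components [13] with the principle, familiar from Clarkson and Shor [4], that a vertex of an arrangement is defined by few of the given objects. Second, the neurons compute polynomials of degree up to $L+1$ in the weights. Lemma 2 lowers this degree by Taylor expansion on small cubes, an idea that Yomdin [15] used to estimate the entropy of smooth dynamical systems.

## 2 Sharpness Results

The VC dimension estimate also covers sparse layers, skip connections and shared weights. An *architecture* is a directed graph whose nodes are arranged in non-empty layers $0,\dots,L+1$, with each edge leading from a lower to a higher layer. Layer $0$ consists of the input nodes and a node with constant value $1$, whose outgoing edges carry the biases. Layer $L+1$ consists of the output node. Every node outside layer $0$ has an incoming edge. There are $M$ edges, and the weight of each edge is a prescribed component of a parameter vector $\boldsymbol\theta\in\mathbb R^W$, $W\le M$. Without weight sharing, $W=M$.

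Let $y_u$ be the value of a node $u$ in layer $0$, and let $w_{uv}$ be the weight of the edge $u\to v$. The other nodes compute

$$z_v:=\sum_{u\to v}w_{uv}\,y_u,\qquad y_v:=\sigma(z_v),\qquad \Phi(\mathbf x):=z_{\rm out}.$$

For an integer $P\ge0$, put $S_u:=|y_u|$ in layer $0$, and for the other nodes

$$R_v:=\sum_{u\to v}|w_{uv}|\,S_u,\qquad S_v:=\begin{cases}0,&z_v<-2^{-P}R_v,\\ R_v,&\text{otherwise.}\end{cases}\tag{4}$$

The *rounding bound* for $P$ digits is

$$\rho_P(\Phi,\mathbf x):=2^{-P}R_{\rm out}.$$

Thus, $R_v$ adds up the absolute values of all products that contribute to $z_v$, leaving out neurons that are safely switched off. This is the form of the usual forward error bound for floating-point evaluation with $P+O(\log M)$ binary digits and unlimited exponents, cf. [7]. Large weights need not make it large. For example, for $P\ge2$ and $|x|\ge2/K$, the outer neuron of the step $\sigma(1-\sigma(Kx))$ has $S_v\le1$ for every $K>0$.

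Induction over the layers shows that $|z_v|\le R_v$, that $R_v$ does not increase with $P$, and that $R_v$ is upper semicontinuous in $\mathbf x$. In particular, $\rho_P(\Phi,\mathbf x)\to0$ for $P\to\infty$.

Let $\text{VC-dim}_P$ of an architecture be the largest $n$ for which there are inputs $\mathbf x_1,\dots,\mathbf x_n$ such that, for each $\mathbf s\in\{-1,1\}^n$, some parameter vector gives

$$s_i\,\Phi(\mathbf x_i)>\rho_P(\Phi,\mathbf x_i),\qquad 1\le i\le n.$$

Neither the inputs nor the parameters are bounded. If the output node has its own bias, the ordinary VC dimension is the limit for $P\to\infty$.

**Theorem 1** *(a) There is an absolute constant $C$ such that, for every architecture and every $P\ge0$,*

$$\text{VC-dim}_P\le C\,WL\log\frac{2(M+P)}{L}.$$

*(b) There are absolute constants $c,C_0>0$ with the following property. Let $\kappa\ge1$, $L\ge3$, $W\ge C_0L$ and*

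$$C_0L\log(W/L)\le P\le L\,(W/L)^\kappa .$$

*Then the largest value of $\text{VC-dim}_P$ among architectures with at most $W$ edges and at most $L$ hidden layers lies between $c\,WL\log(W/L)$ and $C_\kappa WL\log(W/L)$.*

For comparison, counting all $P$-digit mantissas gives a term $WP$. Theorem 1 replaces the ratio $P/L$ in this term by its logarithm.

For the networks (1), put

$$m(N,L,P):=N^2L^2\log(N+P/L).$$

This is increasing in each variable. For $P\le LN^\kappa$, it has the order $N^2L^2\log N$ of (2). A function $f$ is called *$\varepsilon$-hard for $(N,L,P)$* if, for every $\Phi\in V_{N,L}$,

$$|f(\mathbf x)-\Phi(\mathbf x)|+\rho_P(\Phi,\mathbf x)\ge\varepsilon$$

holds on a subset of $[0,1]^d$ of measure at least $1/4$.

As in [5], an abstract modulus is a continuous, increasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes only at zero.

**Theorem 2** *(a) Let $0<\alpha<r$, $r\in\mathbb N$. There are a function $f_\alpha\in C([0,1]^d)$ with $\omega_r(f_\alpha,\delta)=O(\delta^\alpha)$ and a constant $c>0$ such that $f_\alpha$ is $c\,m(N,L,P)^{-\alpha/d}$-hard for $(N,L,P)$, simultaneously for all $N\ge2$, $L\ge1$ and $P\ge0$.*

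*(b) Let $\omega$ be an abstract modulus with $\lim_{\delta\to0+}\omega(\delta)/\delta=\infty$. Let $(N_n,L_n,P_n)$ be any sequence with $m_n:=m(N_n,L_n,P_n)\to\infty$. There are a function $f_\omega$ with $\omega_1(f_\omega,\delta)=O(\omega(\delta))$ and a constant $c>0$ such that $f_\omega$ is $c\,\omega(m_n^{-1/d})$-hard for $(N_n,L_n,P_n)$ for infinitely many $n$.*

The rounding bound disappears from the statements if the size of the weights is limited. Let $|\mathbf W|$ be the largest absolute value of an entry of $\mathbf W$. For $B\ge1$, let $V_{N,L,B}$ consist of the networks in $V_{N,L}$ with

$$\prod_k|\mathbf W_k|\le B^{L+1}.$$

This includes all networks with real weights in $[-B,B]$. The biases are unrestricted. Let $E_{N,L,B}(f)_p$ be the distance of $f$ from $V_{N,L,B}$ in $L^p([0,1]^d)$, $1\le p\le\infty$.

Let $\mathcal H^\alpha$ be the Hölder ball of order $\alpha>0$. With $k:=\lceil\alpha\rceil-1$, it consists of the functions whose derivatives up to order $k$ are bounded by one and whose derivatives of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant one.

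**Corollary 1** *The following statements hold with constants independent of $N$, $L$, $B$ and $p$.*

*(a) The function $f_\alpha$ of Theorem 2 satisfies*

$$E_{N,L,B}(f_\alpha)_p\ge c\,\bigl(N^2L^2\log(N+\log B)\bigr)^{-\alpha/d}.$$

*(b) Let $\alpha,\kappa>0$. For all $N$ and $L$ above constants depending on $\alpha$ and $d$, and for $1\le B\le\exp(N^\kappa)$,*

$$c\,(N^2L^2\log N)^{-\alpha/d}\le\sup_{f\in\mathcal H^\alpha}E_{N,L,B}(f)_p\le C\,(N^2L^2\log N)^{-\alpha/d}.$$

*(c) Let $0<\varepsilon\le1/2$. Clip the functions of $V_{N,L,B}$ to $[-1,1]$ and restrict them to $n$ points of $[0,1]^d$. In the maximum norm, the logarithm of their $\varepsilon$-covering number is at most*

$$C_d\,N^2L\,\bigl[L\log(N+\log B)+\log(n/\varepsilon)\bigr].$$

For instance, let $B$ be a fixed power of $NL$. Then (b) gives the exact order whenever $N\ge(\log L)^\gamma$, whereas the previous lower bounds require $N\ge L^\gamma$ or bounded $N$.

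## 3 Proof of Theorem 1

Two classical results on real polynomials in $W$ variables of degree at most $q\ge1$ are used.

**(W)** If $k\ge W$ such polynomials are evaluated at a variable point, there are at most $2(2\mathrm eqk/W)^W$ possibilities for the set of those that are positive. This is a form of Warren's theorem [13], see [1, Theorem 8.3].

**(M)** The set of common real zeros of any number of such polynomials has at most $q(2q-1)^{W-1}\le(2q)^W$ connected components, see [8].

A *test procedure* examines a point $\mathbf t\in\mathbb R^W$ in $D$ rounds. In round $l$, it asks for each of $k_l\ge1$ polynomials of degree at most $q$ whether it is positive at $\mathbf t$. The polynomials may depend on the answers that this procedure received in earlier rounds. If several procedures examine the same point, the list of all their answers is called a *transcript*.

**Lemma 1** *Let $n\ge W$ test procedures with the same numbers $q,k_1,\dots,k_D$ be given, and let $U:=k_1+\dots+k_D$. When $\mathbf t$ runs through $\mathbb R^W$, the number of transcripts is at most*

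$$\Bigl(\frac{\mathrm en}{W}\Bigr)^W(4\mathrm eqU)^W\prod_{l=1}^D(4\mathrm eqk_l)^W.\tag{5}$$

*Proof* There are finitely many possible questions. Each is identified by a procedure, its earlier answers and a position within the round.

Choose one point for each transcript. Subtract a small positive constant from the polynomial of each question, so that the answers at the chosen points do not change. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. Hence the constants can be chosen such that

$$\text{at each point, the polynomials of at most }W\text{ questions vanish.}\tag{6}$$

It suffices to count the transcripts of the modified procedures.

Fix a transcript. Let $Z$ be the closed set on which the polynomial of each question asked in it is non-negative or non-positive, according to whether the answer was yes or no. Then $Z\ne\emptyset$. Choose a point of $Z$ at which as many of these polynomials vanish as possible, and let $J$ be the set of the corresponding questions. By (6), $|J|\le W$. Let $G$ be the connected component of their common zero set that contains the point, with $G:=\mathbb R^W$ if $J=\emptyset$.

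By maximality, the polynomials of the other asked questions have no zero on $G\cap Z$. So $G\cap Z$ is both open and closed in $G$, which gives $G\subseteq Z$.

Now fix one point in every component that can occur as $G$. At this point, the signs determine all answers except those to the at most $W$ questions in (6). Thus each $G$ belongs to at most $2^W$ transcripts.

It remains to count the sets $G$. Each one is specified by four successive choices.

1. Choose $W$ procedures that contain all questions of $J$. There are at most $(\mathrm en/W)^W$ choices.
2. Choose the transcript of these $W$ procedures alone. Given their earlier answers, they ask $Wk_l$ fixed questions in round $l$. By (W), there are at most $\prod_l(4\mathrm eqk_l)^W$ choices.
3. Choose $J$ among the $WU$ questions asked by them. There are at most $\sum_{j\le W}\binom{WU}{j}\le(\mathrm eU)^W$ choices.
4. Choose the component. By (M), there are at most $(2q)^W$ choices.

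The product of these numbers and $2^W$ is (5). □

The next lemma replaces a network by test procedures of low degree. The procedures may misjudge neurons that are close to their threshold. This is harmless because $\sigma$ is continuous.

**Lemma 2** *Let an architecture, $P\ge0$ and inputs $\mathbf x_1,\dots,\mathbf x_n$ with $n\ge W$ be given. There is a set $\mathcal S\subseteq\{-1,1\}^n$ with*

$$\log|\mathcal S|\le2W\log\frac nW+C\,WL\log\frac{2(M+P)}L,\tag{7}$$

*where $C$ is absolute, that has the following property. For every parameter vector there is an $\mathbf s\in\mathcal S$ such that $s_i$ is the sign of $\Phi(\mathbf x_i)$ for all $i$ with $|\Phi(\mathbf x_i)|>\rho_P(\Phi,\mathbf x_i)$.*

*Proof* Put

$$D:=L+1,\qquad q:=\Bigl\lceil\frac PD+\log\Bigl(1+\frac MD\Bigr)\Bigr\rceil+2,\qquad Q:=Dq,\qquad\eta:=\frac{2^{-P}}D.$$

All paths below start in layer $0$ and have at least one edge. Let $M_l$ edges end in layer $l$. A path contains at most one of them for each $l$. So the number $\Pi$ of paths satisfies

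$$\Pi\le\prod_{l=1}^D(1+M_l)\le\Bigl(1+\frac MD\Bigr)^D,\qquad\text{and hence}\qquad \Pi\,2^{-Q}\le2^{-P-2D}.\tag{8}$$

*Step 1: Classes of parameter vectors.* Write $\theta_k=2^{\beta_k}t_k$ with $\beta_k\in\mathbb Z$ and $1/2\le|t_k|<1$. If $\theta_k=0$, put $\beta_k=t_k=0$. Decompose the values in layer $0$ in the same way.

For input $\mathbf x_i$, the *term* of a path $\pi$ is the value of its first node times the product of its weights. It has the form

$$2^{\beta_i(\pi)}\,\xi_{i,\pi}\,\mathbf t^\pi .$$

Here $\xi_{i,\pi}$ is the mantissa of the value of the first node, $\mathbf t^\pi$ is a product of at most $D$ components of $\mathbf t$, and $\beta_i(\pi)$ is an integer-valued affine function of $\boldsymbol\beta$.

Two parameter vectors are put into the same class if they agree in the following data:

- the vector $\mathbf t^0$ obtained by rounding each $t_k$ towards zero to a multiple of $2^{-D}$;
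- the truth values of $\beta_i(\pi)-\beta_i(\pi')>h$ for all $i$, all paths $\pi,\pi'$ and all integers $0\le h<Q$.

By (W), the number of classes is at most

$$2^{(D+1)W}\Bigl(\frac{4\mathrm e\,n\,\Pi^2Q}{W}\Bigr)^W.\tag{9}$$

Since $t_k^0=0$ if and only if $\theta_k=0$, the class determines which terms vanish.

*Step 2: Test procedures.* Fix a class, and let $T_\pi$ be the Taylor polynomial of degree $q$ of $\mathbf t^\pi$ at $\mathbf t^0$. Write each factor as $t_k^0+(t_k-t_k^0)$ and expand the product. Within the class, this gives

$$|\mathbf t^\pi-T_\pi(\mathbf t)|\le\sum_{j>q}\binom Dj2^{-Dj}\le2^D\,2^{-D(q+1)}=2^{-Q}.\tag{10}$$

The procedure for input $\mathbf x_i$ treats the nodes of layer $l$ in round $l$, and declares each of them active or inactive. For a node $v$ of this layer, let $\mathcal A_v$ be the set of paths that end in $v$, have a non-zero term, and pass only through hidden neurons already declared active. If $\mathcal A_v=\emptyset$, put $p_v:=0$ and $\beta^*:=0$. Otherwise, put $\beta^*:=\max_{\pi\in\mathcal A_v}\beta_i(\pi)$ and

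$$p_v:=\sum_{\substack{\pi\in\mathcal A_v\\ \beta^*-\beta_i(\pi)<Q}}2^{\beta_i(\pi)-\beta^*}\,\xi_{i,\pi}\,T_\pi .$$

The node $v$ is declared active if and only if $p_v(\mathbf t)>0$.

The class determines which paths attain $\beta^*$, and it determines all numbers $\min\{\beta^*-\beta_i(\pi),Q\}$. Thus $p_v$ depends only on the class, on $i$ and on the earlier answers. So this is a test procedure of degree at most $q$.

Let $s_i:=1$ if the output node is declared active, and $s_i:=-1$ otherwise. Let $\mathcal S$ be the set of all vectors $\mathbf s$ that arise from all classes.

*Step 3: Comparison with the network.* Fix the parameter vector and $i$. Let $z'_v$ be the sum of the terms of the paths in $\mathcal A_v$, let $R'_v$ be the sum of their absolute values, and let $\tilde z_v:=2^{\beta^*}p_v(\mathbf t)$. Then

$$|\tilde z_v-z'_v|\le\eta R'_v.\tag{11}$$

This is trivial for $\mathcal A_v=\emptyset$. Otherwise $R'_v\ge2^{\beta^*-D-1}$. Each path contributes at most $2^{\beta^*-Q}$ to the difference, either by (10) or because it was omitted from $p_v$. By (8), the difference is at most $2^{-P}2^{1-D}R'_v\le\eta R'_v$.

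Put $(y'_u,S'_u):=(y_u,S_u)$ in layer $0$. For a hidden neuron, put $(y'_u,S'_u):=(z'_u,R'_u)$ if it is declared active, and $(0,0)$ otherwise. Sorting paths by their last edge gives

$$z'_v=\sum_{u\to v}w_{uv}\,y'_u,\qquad R'_v=\sum_{u\to v}|w_{uv}|\,S'_u .$$

It is shown by induction that all nodes $u$ of layer $l\le L$ satisfy

$$S'_u\le S_u,\qquad|y'_u-y_u|\le l\eta S_u.\tag{12}$$

This holds in layer $0$. Let $v$ lie in layer $l$, $1\le l\le D$, and assume (12) for the earlier layers. Then $R'_v\le R_v$ and $|z'_v-z_v|\le(l-1)\eta R_v$. With (11), this gives

$$|\tilde z_v-z_v|\le l\eta R_v\le2^{-P}R_v.\tag{13}$$

For a hidden neuron $v$, there are two cases. If $z_v<-2^{-P}R_v$, then $\tilde z_v<0$. So $v$ is declared inactive, and $y'_v=y_v=S'_v=S_v=0$.

Otherwise $S_v=R_v\ge S'_v$. The value $y'_v$ can differ from $\sigma(z'_v)$ only if zero lies between $\tilde z_v$ and $z'_v$. In that case the difference is at most $|z'_v|$, and $|z'_v|\le\eta R_v$ by (11). Therefore

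$$|y'_v-y_v|\le\eta R_v+|\sigma(z'_v)-\sigma(z_v)|\le l\eta S_v .$$

This proves (12).

For the output node, (13) reads $|\tilde z_{\rm out}-\Phi(\mathbf x_i)|\le\rho_P(\Phi,\mathbf x_i)$. Hence $\mathcal S$ has the required property.

*Step 4: Counting.* The size of $\mathcal S$ is at most the product of (9) and (5), where $k_l$ is the number of nodes in layer $l$. One has $U\le M$, $\prod_lk_l\le(M/D)^D$ and $q\le C(M+P)/L$. Thus each of

$$D,\qquad\log\Pi,\qquad\log Q,\qquad\log U,\qquad D\log q,\qquad\sum_l\log k_l$$

is at most $CL\log(2(M+P)/L)$. This proves (7). □

*Proof (of Theorem 1)* (a) Suppose that $n\ge W$ points are shattered in the sense of $\text{VC-dim}_P$. Then $|\mathcal S|=2^n$, and (7) gives

$$\frac nW\le2\log\frac nW+CL\log\frac{2(M+P)}L .$$

Since $2\log x\le x/2+C$ and $M>L$, the assertion follows.

(b) The upper bound follows from (a), because the bound there increases with the number of edges and, in the given range, with the number of layers. For the lower bound, the construction of [2] is used with gaps between the digits.

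Let $K:=2^b$. The inputs are pairs $(\mathbf u,\mathbf v)$ of standard basis vectors of $\mathbb R^w$ and $\mathbb R^{Tb}$. By means of $\mathbf u$, the first neuron selects one of $w$ weights of the form

$$a=\sum_{l=1}^T2c_l(2K)^{-l}\in[0,1),\qquad c_l\in\{0,\dots,K-1\}.$$

The next layer computes $h_j:=\sigma(2Ka-j)$ for $0\le j<K'$, where $K':=2K$. For $1\le j<K$, the difference $h_{2j-1}-h_{2j}$ equals one if $c_1\ge j$, and zero otherwise. So the $b$ bits of $c_1$ and the remainder $2Ka-2c_1$ are linear combinations of the $h_j$ with coefficients in $[-2,2]$.

A further layer computes the remainder and, for each bit, the value $\sigma(\text{bit}+v_i-1)$, where $v_i$ is the component of $\mathbf v$ assigned to this bit. These two layers are repeated $T$ times. The output is the sum of the $Tb$ gated bits minus $1/2$.

All sign vectors on the $wTb$ inputs are obtained in this way, with output values $\pm1/2$. The network has $2T+1$ hidden layers and at most $w+CTKb$ edges, and $R_{\rm out}\le2^{CTb}$. Now choose

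$$w:=\lfloor W/2\rfloor,\qquad T:=\lfloor(L-1)/2\rfloor,\qquad b:=\lfloor\tfrac12\log(W/L)\rfloor .$$

If $C_0$ is large enough, there are at most $W$ edges and $\rho_P<1/2$. Finally, $wTb\ge c\,WL\log(W/L)$. □

## 4 Proof of Theorem 2 and Corollary 1

As in [5], the counterexamples are series of smooth functions that realize signs on grids. Here the signs are chosen at random, so that all scales can be treated together.

Fix an infinitely differentiable function $0\le\phi\le1$ with compact support in $(0,1)^d$ that equals one on a cube $A$ of measure $9/10$. For signs $s_{j,\mathbf k}\in\{-1,1\}$, put

$$g_j(\mathbf x):=\sum_{\mathbf k\in\{0,\dots,2^j-1\}^d}s_{j,\mathbf k}\,\phi(2^j\mathbf x-\mathbf k).$$

The summands have disjoint supports. Hence

$$\|g_j\|_\infty=1,\qquad\omega_r(g_j,\delta)\le C_{d,r}\min\{1,(2^j\delta)^r\}.\tag{14}$$

**Lemma 3** *There are $\gamma>0$ and $j_0\in\mathbb N$, depending only on $d$, with the following property. For every summable sequence of numbers $\varepsilon_j\ge0$, the signs can be chosen such that $f:=\sum_{j\ge j_0}\varepsilon_jg_j$ is $\varepsilon_j$-hard for $(N,L,P)$ whenever $j\ge j_0$ and $m(N,L,P)\le\gamma2^{jd}$.*

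*Proof* Let all signs be independent and uniformly distributed. Fix $j$, and put $n:=2^{jd}$ and $F:=f-\varepsilon_jg_j$. For $\mathbf y\in[0,1]^d$, consider the $n$ points $\mathbf x_{\mathbf k}:=2^{-j}(\mathbf k+\mathbf y)$.

Call $\mathbf y\in A$ *exceptional* if there are a triple with $m(N,L,P)\le\gamma n$ and a network $\Phi\in V_{N,L}$ such that

$$|f(\mathbf x)-\Phi(\mathbf x)|+\rho_P(\Phi,\mathbf x)<\varepsilon_j\tag{15}$$

holds at $3n/5$ or more of these points. Since $\rho_P$ is upper semicontinuous, this is an open condition on $\mathbf y$ and the signs. In particular, it is measurable.

Fix $\mathbf y\in A$ and all signs of the other levels, so that $F$ is fixed. By monotonicity of $m$, one may assume that $\Phi$ has exactly $L$ hidden layers. They are filled up to width $N$ with zero weights. There are at most $n$ admissible pairs $(N,L)$ for $\gamma\le1$. For each pair, it suffices to consider the largest admissible $P$.

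Add an input node $t$ that is connected only to the output, with weight $-1$. The extended network computes $\Psi(\mathbf x,t)=\Phi(\mathbf x)-t$, and its architecture has $W=M\le C_dN^2L$.

Let (15) hold at $\mathbf x=\mathbf x_{\mathbf k}$. Since $f(\mathbf x)-F(\mathbf x)=\varepsilon_js_{j,\mathbf k}$, the number $\psi:=\Psi(\mathbf x,F(\mathbf x))$ satisfies

$$s_{j,\mathbf k}\,\psi>\rho_P(\Phi,\mathbf x).$$

Let $R_{\rm out}$ refer to $\Phi$ and $P$. Then $|F(\mathbf x)|\le R_{\rm out}+|\psi|$, and therefore

$$\rho_{P+2}\bigl(\Psi,(\mathbf x,F(\mathbf x))\bigr)\le2^{-P-2}(2R_{\rm out}+|\psi|)\le\tfrac12\rho_P(\Phi,\mathbf x)+\tfrac14|\psi|<|\psi| .$$

Apply Lemma 2 with $P+2$ digits to the inputs $(\mathbf x_{\mathbf k},F(\mathbf x_{\mathbf k}))$. One has $W\le C_d\gamma n$, and the second term in (7) is at most $C_d\,m(N,L,P)\le C_d\gamma n$. So $n\ge W$ and $|\mathcal S|\le\mathrm e^{n/200}$ if $\gamma$ is small enough. If $j_0$ is large enough, the union of the sets $\mathcal S$ over all pairs $(N,L)$ has at most $\mathrm e^{n/100}$ elements. This union does not depend on the signs of level $j$.

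If $\mathbf y$ is exceptional, the signs of level $j$ agree with an element of the union in at least $3n/5$ places. By Hoeffding's inequality, this has probability at most

$$\mathrm e^{n/100}\,\mathrm e^{-n/50}=\mathrm e^{-n/100}.$$

By Fubini's theorem and Markov's inequality, the exceptional points have measure greater than $1/20$ with probability at most $20\exp(-2^{jd}/100)$. For large $j_0$, these probabilities have a sum over $j\ge j_0$ that is less than one. Choose signs for which none of these events occurs.

For any admissible network, the measure of the set on which (15) holds is the integral over $\mathbf y\in[0,1]^d$ of the fraction of points $\mathbf x_{\mathbf k}$ that satisfy (15). Split the integral into the points outside $A$, the exceptional points and the rest. This gives the bound $\frac1{10}+\frac1{20}+\frac35=\frac34$. □

*Proof (of Theorem 2)* For $m\ge1$, let $j(m)$ be the smallest $j\ge j_0$ with $m\le\gamma2^{jd}$. Then $2^{-j(m)}\ge c_d\,m^{-1/d}$.

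(a) Apply Lemma 3 with $\varepsilon_j:=2^{-j\alpha}$. Since $0<\alpha<r$, summation of (14) gives $\omega_r(f,\delta)=O(\delta^\alpha)$. Hardness follows with $j=j(m(N,L,P))$.

(b) Since $j(m_n)\to\infty$, one can select levels $j_1<j_2<\dots$ among these numbers such that

$$\omega(2^{-j_{k+1}})\le\tfrac12\,\omega(2^{-j_k}),\qquad2^{j_{k+1}}\omega(2^{-j_{k+1}})\ge2\cdot2^{j_k}\omega(2^{-j_k}).$$

Apply Lemma 3 with $\varepsilon_{j_k}:=\omega(2^{-j_k})$ and $\varepsilon_j:=0$ for all other $j$. By (14),

$$\omega_1(f,\delta)\le C\delta\sum_{2^{-j_k}>\delta}2^{j_k}\omega(2^{-j_k})+C\sum_{2^{-j_k}\le\delta}\omega(2^{-j_k})\le C'\omega(\delta).$$

Here each sum is at most twice its largest term, and $\omega(t)/t\le2\omega(\delta)/\delta$ for $t\ge\delta$. Subadditivity also gives $\omega(2^{-j(m)})\ge c\,\omega(m^{-1/d})$, which completes the proof. □

*Proof (of Corollary 1)* First, each $\Phi\in V_{N,L,B}$ is rewritten without changing its values on the cube or its size. If a weight matrix vanishes, then $\Phi$ is constant and all weights can be set to zero. Otherwise, use the positive homogeneity of $\sigma$ to rescale the layers. In both cases, the absolute row sums become at most one in the hidden layers, and at most

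$$\Gamma:=(B\max\{N,d\})^{L+1}$$

in the output layer. Every hidden $z_v$ then varies by at most one on the cube.

Now go through the hidden layers in order. If $z_v$ is positive on the cube, lower its bias until its minimum is zero, and compensate in the biases of the next layer. If $z_v$ is negative on the cube, raise its bias until its maximum is zero.

Afterwards $|z_v|\le1$ for all hidden neurons, and their biases lie in $[-2,2]$. So $R_v\le1+2k$ in hidden layer $k$. If $b$ denotes the output bias, then

$$|\Phi(\mathbf x)-b|\le\Gamma,\qquad\rho_P(\Phi,\mathbf x)\le2^{-P}\bigl((2L+1)\Gamma+|b|\bigr).\tag{16}$$

(a) One may assume $|b|\le\Gamma+\|f_\alpha\|_\infty+1$, since otherwise the error exceeds one everywhere. Put

$$P:=\lceil C_1L(N+\log B)\rceil,\qquad m:=m(N,L,P).$$

For a sufficiently large constant $C_1$, (16) gives $\rho_P\le2^{-P/2}$, while $m\le P^5$. After a further increase of $C_1$, one has $\rho_P\le\frac c2m^{-\alpha/d}$ with the constant $c$ of Theorem 2(a). Hence $|f_\alpha-\Phi|\ge\frac c2m^{-\alpha/d}$ on a set of measure at least $1/4$, and

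$$\|f_\alpha-\Phi\|_p\ge\|f_\alpha-\Phi\|_1\ge\tfrac c8\,m^{-\alpha/d}.$$

Since $m\le CN^2L^2\log(N+\log B)$, this proves (a).

(b) For a small constant $c'=c'(\alpha,d)$, all functions $c'2^{-j\alpha}g_j$ belong to $\mathcal H^\alpha$. Apply Lemma 3 with this single term at level $j=j(m(N,L,P))$. It shows that, for every triple, $\mathcal H^\alpha$ contains a function that is $c\,m(N,L,P)^{-\alpha/d}$-hard. The argument of (a) applies to this function. Since $\log(N+\log B)\le C_\kappa\log N$, the lower bound follows.

The upper bound is due to Nagler [9, Theorem 3.1]. His theorem provides constants $A_0\in\mathbb N$ and $C$, depending only on $\alpha$ and $d$, with the following property. For $N'\ge2$ and $L'\ge1$, each $f\in\mathcal H^\alpha$ is uniformly approximated within $C(N'^2L'^2\log N')^{-\alpha/d}$ by a network of width $A_0N'$ and depth $A_0L'$ with all parameters in $[-1,1]$. Take $N':=\lfloor N/A_0\rfloor$ and $L':=\lfloor L/A_0\rfloor$.

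(c) If $|b|>\Gamma+1$, the clipped function is one of the constants $\pm1$. For the other networks, consider $\Psi(\mathbf x,t)=\Phi(\mathbf x)-t$ at all pairs of a given point $\mathbf x$ and a number $t\in\frac\varepsilon4\mathbb Z\cap[-1,1]$. There are at most $9n/\varepsilon$ such pairs. By (16), the rounding bounds at these pairs are at most $\varepsilon/4$ for some

$$P\le C_d\bigl(L\log(NB)+\log(1/\varepsilon)\bigr).$$

Apply Lemma 2 for each depth up to $L$, repeating pairs if there are fewer than $W$. Suppose that the clipped values of two networks of the same depth differ by more than $\varepsilon$ at a given point. Then some $t$ lies between their values, at a distance greater than $\varepsilon/4$ from both. So the two networks are assigned different elements of $\mathcal S$.

Thus, for each depth, the covering number is at most $|\mathcal S|$. The assertion follows from (7) and

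$$L\log(N+P/L)\le C_d\bigl(L\log(N+\log B)+\log(1/\varepsilon)\bigr).\qquad\square$$

## 5 Conclusions

The order $N^2L^2\log N$ in the error bound (2) is sharp for every relation between width and depth if the weights are at most $\exp(N^\kappa)$. It is also sharp for weights of any size if the rounding bound for $LN^\kappa$ digits is counted as part of the error. Under the corresponding limit on precision, the lower bound in (3) is the true order of the VC dimension.

Theorem 1(a) also bears on the question about sparse layers and the number of different weights raised in [5]. The bound is linear in the number of different parameters, while the number of connections appears only in the logarithm.

Lemma 1 has a further consequence that needs no limit on precision. Suppose that a network with $U$ neurons, including the output, has $W$ variable parameters, that all other weights are arbitrary fixed reals, and that each path contains at most $q\ge1$ variable weights. Then exact evaluation of the network is itself a test procedure of degree at most $q$. By (5), its ordinary VC dimension is $O(WL\log(2qU/L))$. So a construction in which the stored data enter linearly, as in [2], cannot improve the lower bound in (3), whatever decoder it uses.

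For arbitrary real weights and unlimited precision, the gap in (3) is not closed here. Theorem 2 shows what a faster rate would require. Suppose that a sequence of networks approximates $f_\alpha$ with uniform error $o((N^2L^2\log N)^{-\alpha/d})$. Then, for every $\kappa$, their rounding bounds for $\lfloor LN^\kappa\rfloor$ digits must eventually exceed this error on at least a quarter of the cube.
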